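# Reach-Avoid Certification at a Fixed Margin Is Polynomial in Dimension and Horizon for Lipschitz Games with Bounded Input Authority

Claude

*Autonomous unpublished manuscript*

**Abstract.** The discounted reach-avoid value function of Li et al. is Lipschitz continuous when the discount factor $\gamma$ and the Lipschitz constant $L_f$ of the dynamics satisfy $\gamma L_f<1$. Their certificates are sound and run in polynomial time, but have no completeness guarantee. We show that when $\gamma L_f\le1$, certification can also be complete up to a margin. Assume Euclidean Lipschitz data, bounded payoffs and $N$ control-disturbance pairs. Let $H=1/(1-\gamma)$ and $\kappa=L\delta H$, where $L$ is the Lipschitz constant of the payoffs and $\delta$ bounds the one-step effect of the inputs. In state dimension $n$, a deterministic algorithm brackets the value at any given state to within $\varepsilon\le\kappa$ in time $\tilde O(nH^2)\,N^{O((\kappa/\varepsilon)^2\log(2\kappa/\varepsilon))}$. If the value exceeds $\varepsilon$, it returns a feedback controller that succeeds under all disturbances. For fixed $\kappa/\varepsilon$, the cost is polynomial in both dimension and horizon, with no smoothness, convexity or control-affine structure. Black-box lower bounds show that the exponent is optimal up to its logarithm, that it worsens beyond $\gamma L_f=1$, and that the result fails in the $\ell_1$ norm.

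**Index Terms.** Reachability, dynamic games, certification, computational complexity.

## I. Introduction

Before a robot commits to a maneuver, it should know whether it can finish safely whatever the disturbances do. The states from which it can form the *reach-avoid (RA) set*. The two standard methods for computing it to a prescribed accuracy both have exponential cost. Dynamic programming on a grid is exponential in the state dimension, and game-tree search is exponential in the horizon. Detailed physical models make both large, because resolving more degrees of freedom usually requires a shorter time step.

Li et al. [1] introduced a discounted value function $V_\gamma$ that is positive exactly on the RA set and is Lipschitz continuous if $\gamma L_f<1$. They learn a policy from it and then certify balls of initial states by enclosing a nominal trajectory in a tube. These certificates are deterministic and scale polynomially with dimension and horizon. However, each one checks a single open-loop control sequence. A state that needs feedback, or at which learning went wrong, can remain uncertified even when its value is large.

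We ask whether a certificate with the same scaling can accept *every* state whose value exceeds a given margin $\varepsilon$. The answer depends on the *input authority* $\kappa=L\delta/(1-\gamma)$, which bounds how far the two players can move the payoff. Here $L$ is the Lipschitz constant of the bounded payoff functions, and $\delta$ bounds the one-step effect of the inputs. For Euclidean Lipschitz games with $\gamma L_f\le1$ and $N$ input pairs, we prove the following.

1) The value is within $\varepsilon$ of that of a game in which the players move only $O(\kappa^2/\varepsilon^2)$ times, at random stages and with amplified inputs (Section IV). If the data are ReLU networks and $\kappa/\varepsilon$ is fixed, this gives an explicit polynomial-size network whose positive set contains $\{V_\gamma>\varepsilon\}$ and lies inside the RA set.

2) Our main result is a deterministic certificate that is sound and accepts every state with $V_\gamma>\varepsilon$ (Sections V and VI). Its cost is linear in the dimension and quadratic in the horizon, times $N^{O((\kappa/\varepsilon)^2\log(2\kappa/\varepsilon))}$. It uses only evaluations of the dynamics and payoffs, and it comes with a winning controller.

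3) Every black-box method needs $N^{\Omega(\kappa^2/\varepsilon^2)}$ evaluations in the worst case (Section VII). If the condition is relaxed to $L_f\le\gamma^{-\chi}$ with $\chi>1$, the optimal power of $1/\varepsilon$ in the exponent rises from $2$ to $2\chi$. In the $\ell_1$ norm, the cost is exponential in the horizon even at a fixed margin.

## II. Related Works

**Certification of learned reachability.** Besides the tubes of [1], there are statistical guarantees for learned RA sets [2], [3], which allow a small probability of failure. Recovering a whole reachable set in Hausdorff distance from independent samples requires exponentially many samples in the dimension [4]. Our guarantees hold at every state and under every disturbance, and we represent the certified set by a membership test or a network.

**Grid-free dynamic programming.** Sparse sampling [5] and optimistic planning [6] avoid the state dimension, but their worst-case cost is exponential in the horizon. For a differential game, one can first coarsen time to a step $h$, with error $O(\sqrt h)$, or $O(h)$ under extra structure [7]. The constants depend on the regularity of the vector field, and the approach does not apply to general maps. For instance, in $x_{t+1}=-x_t+u_t/H$, alternating inputs move the state a distance of order one in $H$ steps, while an input held for an even number of steps has no net effect. Reisinger and Zhang [8] obtain polynomial-size networks for stiff stochastic games, but for open-loop inputs that change a fixed number of times. To our knowledge, no earlier method is polynomial in both dimension and horizon for the feedback games considered here.

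**Sampling and control with a guide.** Section IV adapts Maurey's empirical method [9], which also underlies randomized Hamiltonian simulation [10], to nonlinear games. Comparing a game with an auxiliary model through the squared distance between their states is due to Krasovskii and Subbotin [11]. Averboukh [12] develops this comparison for Markov models, and his estimate is the closest antecedent of Theorem 1. Lemma 2 combines kernel herding [13] with tensor powers, which Barvinok [14] used to approximate convex bodies. Our contribution is a model whose number of moves and branching are independent of both dimension and horizon, and which can be built deterministically.

## III. Problem Formulation

Following [1], consider

$$x_{t+1}=f(x_t,u_t,d_t),\qquad x_t\in\mathbb R^n,\quad u_t\in\mathcal U,\quad d_t\in\mathcal D,\tag{1}$$

where $d_t$ is chosen after $u_t$. The target is $\{r>0\}$ and the safe set is $\{c>0\}$. The RA set $\mathcal R$ consists of the states from which the control can force a visit to the target while remaining safe up to and including that visit.

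Write $a=(u,d)\in\mathcal A:=\mathcal U\times\mathcal D$. We take $\mathcal A$ finite, with $N\ge2$ elements, and treat continuous inputs in Remark 1. Norms are Euclidean unless stated otherwise.

**Assumption 1.** The functions $r,c$ are $L$-Lipschitz and satisfy $|r|,|c|\le M$. Each $f(\cdot,a)$ is $L_f$-Lipschitz. For some $a_\circ\in\mathcal A$, we have $\|f(x,a)-f(x,a_\circ)\|\le\delta$ for all $x\in\mathbb R^n$ and $a\in\mathcal A$.

For $\gamma\in(0,1)$, the operator

$$B_\gamma[V](x)=\min\Big\{c(x),\max\big\{r(x),\gamma\max_u\min_dV(f(x,u,d))\big\}\Big\}\tag{2}$$

is a $\gamma$-contraction on bounded functions. Its fixed point $V_\gamma$ satisfies $\{V_\gamma>0\}=\mathcal R$ [1, Section IV], and $|V_\gamma|\le M$. We set

$$H:=\frac1{1-\gamma},\qquad \kappa:=L\delta H.$$

Algorithms know $a_\circ$ and these constants, and may evaluate $f,r,c$ at any point. We count evaluations and exact real arithmetic operations, including square roots.

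**Running example, a flexible structure.** Let $f(x,a)=\Psi_h(x)+hEa$, where $\Psi_h$ is the time-$h$ flow of $\dot x=\varphi(x)$ and $\|E(a-a_\circ)\|\le1$. Suppose $\langle\varphi(x)-\varphi(y),x-y\rangle\le\lambda\|x-y\|^2$ with $0<\lambda h\le1$. In energy coordinates, this holds for any number of linear vibration modes with nonlinear monotone damping. Taking $\gamma=e^{-\lambda h}$ gives $\gamma L_f\le1$ and $\kappa\le2L/\lambda$. Adding faster modes and shortening $h$ increases $n$ and $H$, but does not change this bound on $\kappa$.

Until Section VII we assume $\gamma L_f\le1$. Given $0<\varepsilon\le\min\{\kappa,M\}$, let $T$ be the least integer with $M\gamma^T\le\varepsilon/4$. Then $T\le\lceil H\ln(4M/\varepsilon)\rceil$. Rescale the state by $z_t=\alpha_tx_t$, where $\alpha_t=L\gamma^t/\kappa$, and define

$$f_t(z,a)=\alpha_{t+1}f(z/\alpha_t,a),\qquad F_t(z)=f_t(z,a_\circ),$$

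$$G_t(z,v)=\min\Big\{\frac{\gamma^t}{\kappa}c(z/\alpha_t),\ \max\Big\{\frac{\gamma^t}{\kappa}r(z/\alpha_t),\,v\Big\}\Big\}.$$

With $\delta_t=(1-\gamma)\gamma^t$, these maps have two properties.

- **(P1)** Each $f_t(\cdot,a)$ is nonexpansive, $\|f_t(z,a)-F_t(z)\|\le\delta_t$, and $R_t:=\sum_{\tau=t}^{T-1}\delta_\tau\le1$.
- **(P2)** $G_t(z,v)$ is nondecreasing in $v$, and $|G_t(z,v)-G_t(y,w)|\le\max\{\|z-y\|,|v-w|\}$.

We call any game with these properties *normalized*. The payoff of a trajectory from stage $t$ is given by $P_T=0$ and $P_t=G_t(z_t,P_{t+1})$. The value is given by

$$v_T=0,\qquad v_t(z)=G_t\Big(z,\max_u\min_dv_{t+1}(f_t(z,u,d))\Big).\tag{3}$$

For the rescaled RA game, $\kappa v_0(\alpha_0x)=B_\gamma^T[0](x)$. Contraction therefore gives

$$|V_\gamma(x)-\kappa v_0(\alpha_0x)|\le\varepsilon/4.\tag{4}$$

Moreover, $P_0>0$ means that the trajectory reaches the target safely before stage $T$.

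## IV. A Sparse Reach-Avoid Value Function

In this section we ignore the inputs at most stages and amplify them at the others. Throughout Sections IV to VI, fix

$$0<\eta\le1/6,\qquad \sigma=\eta^2,\qquad K=\lceil10/\sigma\rceil.$$

Let $p_t=\min\{1,\delta_t/\sigma\}$, and define the *kick*

$$J_t(y,a)=F_t(y)+\frac{f_t(y,a)-F_t(y)}{p_t}.$$

A *random step* from $y$ leads to $Y=J_t(y,a)$ with probability $p_t$, and to $Y=F_t(y)$ otherwise. Its mean is exactly $f_t(y,a)$, and

$$\mathbb E\|Y-\mathbb EY\|^2\le\delta_t^2(1-p_t)/p_t\le\sigma\delta_t.$$

By (P1) and the bias-variance identity, for every $z$,

$$\mathbb E\|f_t(z,a)-Y\|^2\le\|z-y\|^2+\sigma\delta_t.\tag{5}$$

The *sparse value function* $w_t^k$ allows at most $k$ kicks. Set $w_T^k=0$ and $w_t^0(y)=G_t(y,w_{t+1}^0(F_t(y)))$. For $k\ge1$, set

$$w_t^k(y)=G_t\Big(y,\ (1-p_t)\,w_{t+1}^k(F_t(y))+p_t\max_u\min_dw_{t+1}^{k-1}(J_t(y,u,d))\Big).\tag{6}$$

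We will use two simple estimates. First, by (P1), every trajectory starting from $z$ at stage $t$ stays within $\|z-y\|+1$ of the trajectory of the maps $F_\tau$ from $y$. By (P2),

$$|P_t-w_t^0(y)|\le\|z-y\|+1,\qquad |v_t(z)-w_t^0(y)|\le\|z-y\|+1.\tag{7}$$

Second, suppose $\nu$ counts the successes among independent coins whose success probabilities sum to at most $6/\sigma$. Then

$$\Pr(\nu\ge K)\le2^{-K}\,\mathbb E2^\nu\le(e^6/2^{10})^{1/\sigma}\le2^{-1/\sigma}\le\eta.\tag{8}$$

**Theorem 1 (Few moves suffice).** *In every normalized game, $|v_0(z)-w_0^K(z)|\le2\eta$ for all $z\in\mathbb R^n$.*

*Proof.* Let $b_t^k$ be the probability of at least $k$ successes among independent coins with probabilities $p_t,\dots,p_{T-1}$. We show by backward induction that

$$|v_t(z)-w_t^k(y)|\le\sqrt{\|z-y\|^2+\sigma R_t}+b_t^k\quad\text{for all }z,y,k.\tag{9}$$

This is trivial for $t=T$. For $k=0$ it follows from (7), since $b_t^0=1$.

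Let $t<T$ and $k\ge1$, and fix $a$. Take a random step from $y$ to $Y$. Put $k'=k-1$ if a kick occurs and $k'=k$ otherwise, so that $\mathbb Eb_{t+1}^{k'}=b_t^k$. The induction hypothesis, Jensen's inequality and (5) give

$$\begin{aligned}\big|v_{t+1}(f_t(z,a))-\mathbb Ew_{t+1}^{k'}(Y)\big|&\le\mathbb E\sqrt{\|f_t(z,a)-Y\|^2+\sigma R_{t+1}}+b_t^k\\&\le\sqrt{\|z-y\|^2+\sigma R_t}+b_t^k.\end{aligned}$$

The bound does not depend on $a$, so it survives $\max_u\min_d$. It is at least $\|z-y\|$, so it survives $G_t$ by (P2). This proves (9). Now take $t=0$, $y=z$ and $k=K$, and apply (8). ∎

The expectation in (6) is a sum of two terms, so evaluating $w_0^K$ involves no sampling. This gives one certificate for the whole state space. Below, networks may have skip connections, and size counts neurons and nonzero weights.

**Corollary 1 (A certified network).** *Suppose Assumption 1 holds, $\gamma L_f\le1$ and $0<\varepsilon\le\min\{\kappa,M\}$. Suppose $r$, $c$ and each $f(\cdot,a)$ are ReLU networks of size at most $W\ge n$. Then there is an explicit ReLU network $\check V$ of size $W(NT)^{O(\kappa^2/\varepsilon^2)}$ with $V_\gamma-\varepsilon\le\check V\le V_\gamma$ on $\mathbb R^n$. In particular,*

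$$\{V_\gamma>\varepsilon\}\subseteq\{\check V>0\}\subseteq\mathcal R.$$

*Proof.* Take $\eta=\varepsilon/(8\kappa)$ and $\check V(x)=\kappa w_0^K(\alpha_0x)-\varepsilon/2$. The inequalities follow from Theorem 1 and (4). A call in the recursion (6) is determined by its stage and by at most $K$ pairs $(t,a)$. Hence there are at most $(T+1)(1+TN)^K$ calls. Each uses $O(N)$ copies of the given networks, linear combinations, maxima and minima. ∎

## V. Compressing the Sparse Game

The factor $T^K$ above arises because a kick can occur at any stage. We remove it by grouping stages into blocks and representing all the kicks in a block by a few directions.

Partition $\{0,\dots,T-1\}$ from the left. If the first unassigned stage $s$ has $\delta_s>\eta^3$, it forms a *heavy* block $\{s\}$. Otherwise it starts a *light* block, namely the longest interval $I$ beginning at $s$ with $\Delta_I:=\sum_{t\in I}\delta_t\le\eta^3$. The sum of $\delta_t$ over two consecutive blocks exceeds $\eta^3$, so there are at most $3\eta^{-3}$ blocks.

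For a block $I=\{s,\dots,s'-1\}$ and a state $y$, the *nominal trajectory* is $y_s=y$, $y_{t+1}=F_t(y_t)$. In the rest of this section $I$ is light, so that $p_t=\delta_t/\sigma$. Define the *response* to a single kick by

$$m_t(a)=\frac1\sigma\Big(F_{s'-1}\circ\dots\circ F_{t+1}\big(J_t(y_t,a)\big)-y_{s'}\Big).$$

By (P1), $\|m_t(a)\|\le1$. For an input sequence $\mathbf a=(a_t)_{t\in I}$, put

$$\bar m(\mathbf a)=\sum_{t\in I}\frac{\delta_t}{\Delta_I}m_t(a_t).$$

### A. Superposition of responses

Although the dynamics need not be differentiable, the responses can be added.

**Lemma 1 (Superposition).** *Let $z_{s'}$ be the state reached from any $z_s$ under $\mathbf a$. Then*

$$\|z_{s'}-y_{s'}-\Delta_I\bar m(\mathbf a)\|\le\sqrt{\|z_s-y\|^2+\sigma\Delta_I}+2\eta\Delta_I.$$

*Proof.* Take independent random steps from $y$ through the block, with inputs $\mathbf a$. Let $Y$ be the final state, $\xi_t$ the indicator of a kick at stage $t$, and $\nu=\sum_t\xi_t$. Iterating (5) gives

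$$\|z_{s'}-\mathbb EY\|^2\le\mathbb E\|z_{s'}-Y\|^2\le\|z_s-y\|^2+\sigma\Delta_I.$$

The vector $X=Y-y_{s'}-\sigma\sum_t\xi_tm_t(a_t)$ vanishes when $\nu\le1$. Each kick displaces the state by at most $\sigma$, and the $F_t$ are nonexpansive, so $\|Y-y_{s'}\|\le\sigma\nu$. Thus $\|X\|\le2\sigma\nu(\nu-1)$ in all cases. Since $\mathbb E\nu(\nu-1)\le(\Delta_I/\sigma)^2$ and $\sigma\mathbb E\xi_t=\delta_t$, we obtain

$$\|\mathbb EY-y_{s'}-\Delta_I\bar m(\mathbf a)\|=\|\mathbb EX\|\le2\Delta_I^2/\sigma\le2\eta\Delta_I.$$

The triangle inequality completes the proof. ∎

### B. Selecting a few directions

The individual responses may be mutually orthogonal, so they cannot all be approximated from a small set. Their averages can. Let $\ell$ be the least even integer with $2^\ell\ge N$, let $S=\lceil4\eta^{-2\ell}\rceil$, and let $\mathbb B$ be the closed unit ball.

**Lemma 2 (Dictionary).** *With $nT^2\operatorname{poly}(N,S)$ operations, one can compute a set $\mathcal M=-\mathcal M$ of at most $2S$ of the vectors $\pm m_t(a)$ such that*

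$$\bar m(\mathbf a)\in2Q\ \text{ for every }\mathbf a,\qquad\text{where }Q:=\operatorname{conv}\mathcal M+\eta\mathbb B.$$

*Proof.* Let $\Phi(m)=m^{\otimes\ell}$, so that $\langle\Phi(m),\Phi(m')\rangle=\langle m,m'\rangle^\ell$. Put

$$\bar\Phi=\sum_{t\in I}\sum_{a\in\mathcal A}\frac{\delta_t}{N\Delta_I}\Phi(m_t(a)).$$

Choose responses $m^1,\dots,m^S$ successively so that

$$\Big\langle\Phi(m^i)-\bar\Phi,\ \sum_{j<i}\big(\Phi(m^j)-\bar\Phi\big)\Big\rangle\le0.$$

Such a choice exists because the weighted average of the left side over all candidates is zero. Each difference has norm at most $2$, so the squared norm of the partial sum grows by at most $4$ per step. Hence

$$\Big\|\frac1S\sum_i\Phi(m^i)-\bar\Phi\Big\|\le\frac2{\sqrt S}\le\eta^\ell.$$

Let $\mathcal M=\{\pm m^1,\dots,\pm m^S\}$. For a unit vector $\zeta$, put $h=\max_{m\in\mathcal M}\langle\zeta,m\rangle$. Since $\ell$ is even,

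$$\langle\zeta,\bar m(\mathbf a)\rangle^\ell\le\sum_t\frac{\delta_t}{\Delta_I}\langle\zeta,m_t(a_t)\rangle^\ell\le N\langle\Phi(\zeta),\bar\Phi\rangle\le2^\ell(h^\ell+\eta^\ell).$$

Therefore $\langle\zeta,\bar m(\mathbf a)\rangle\le2(h+\eta)$, which is the support function of $2Q$ at $\zeta$. This proves the inclusion. The selection uses only the Gram matrix of the at most $NT$ responses, so no tensor is ever formed. ∎

### C. An affine model of the continuation value

We next replace arbitrary values on $\mathcal M$ by an affine function. The values need not be close to affine. We require only that each affine prediction be realized by some lottery on $\mathcal M$ with nearly the right mean.

**Lemma 3 (Affine model).** *Given $g:\mathcal M\to\mathbb R$, one can compute an affine function $A$ with the following property. For every $x\in Q/3$, there is a distribution $\mu$ on $\mathcal M$ with*

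$$\|\mathbb E_\mu m-x\|\le\eta,\qquad|\mathbb E_\mu g(m)-A(x)|\le\eta^3.$$

*If $\max g-\min g=O(1)$, this takes $O(nS\eta^{-8})$ operations.*

*Proof.* For $x\in Q$, let $g_-(x)$ and $g_+(x)$ be the minimum and maximum of $\mathbb E_\mu g$ subject to $\|\mathbb E_\mu m-x\|\le\eta$. Every value between them is attained. The function $g_-$ is convex, and $g_+$ is concave. Define

$$\psi(\beta)=\min_{m\in\mathcal M}\big(g(m)-\langle\beta,m\rangle\big)-\eta\|\beta\|.$$

Then $g_-(x)\ge\psi(\beta)+\langle\beta,x\rangle$ on $Q$, and the minimax theorem gives $g_-(0)=\sup_\beta\psi(\beta)$.

Put $\tau=\eta^3/2$. Choose $\beta$ with $\psi(\beta)\ge g_-(0)-\tau$, and choose $\beta_0$ within $\tau$ of $\beta_0^*:=(g_-(0)+2g_+(0))/3$. We take $A(x)=\beta_0+\langle\beta,x\rangle$.

Let $h_\pm(x)=g_\pm(x)-g_-(0)-\langle\beta,x\rangle$ and $\omega=h_+(0)$. Then $h_-(0)=0$ and $h_+\ge h_-\ge-\tau$ on $Q$. Since $Q=-Q$, concavity gives

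$$h_+(x)\le2\omega-h_+(-x)\le2\omega+\tau\quad\text{on }Q.$$

For $x\in Q/3$, write $x=\frac23\cdot0+\frac13(3x)$. Convexity and concavity give

$$h_-(x)\le\frac{2\omega+\tau}3,\qquad h_+(x)\ge\frac{2\omega-\tau}3.$$

As $\beta_0^*=g_-(0)+2\omega/3$, the number $\beta_0^*+\langle\beta,x\rangle$ is within $\tau/3$ of the interval $[g_-(x),g_+(x)]$. Hence $A(x)$ is within $4\tau/3\le\eta^3$ of an attained value.

It remains to bound the cost. The function $\psi$ is concave and $2$-Lipschitz. By symmetry of $\mathcal M$, we have $\psi(\beta)\le\max g-\eta\|\beta\|$, while $\psi(0)=\min g$. Thus its maximizers have norm $O(1/\eta)$. The projected subgradient method reaches accuracy $\tau$ in $O((\eta\tau)^{-2})$ iterations, each costing $O(nS)$. Applying it also to $-g$ estimates $g_+(0)$. ∎

## VI. Certifying RA States in Polynomial Time

### A. The certificate and its controller

We define $\hat w_s^k(y)$ at block boundaries $s$. Set $\hat w_T^k=0$ and $\hat w_s^0=w_s^0$. For $k\ge1$ and the block $I=\{s,\dots,s'-1\}$, define a kick probability $q_I$ and a function $\Lambda$ as follows.

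- If $I$ is heavy, let $q_I=p_s$ and
$$\Lambda(\mathbf a)=(1-q_I)\,\hat w_{s'}^k(y_{s'})+q_I\,\hat w_{s'}^{k-1}(J_s(y,a_s)).$$
- If $I$ is light, let $q_I=6\Delta_I/\sigma\le1$. Compute $\mathcal M$ by Lemma 2, apply Lemma 3 to $g(m)=\hat w_{s'}^{k-1}(y_{s'}+\sigma m)$, and let
$$\Lambda(\mathbf a)=(1-q_I)\,\hat w_{s'}^k(y_{s'})+q_I\,A\big(\bar m(\mathbf a)/6\big).$$

The pairs $(y',k')$ at which $\hat w_{s'}^{k'}(y')$ is evaluated are the *children* of $(y,k)$.

In both cases $\Lambda$ separates over stages, as $\Lambda(\mathbf a)=\sum_{t\in I}\Lambda_t(a_t)$. The game on the block with payoff $\Lambda$ therefore has value

$$\Lambda^*=\sum_{t\in I}\max_u\min_d\Lambda_t(u,d).$$

We set

$$\hat w_s^k(y)=\Gamma(\Lambda^*),\qquad\Gamma(v):=G_s\big(y_s,G_{s+1}(y_{s+1},\dots,G_{s'-1}(y_{s'-1},v)\dots)\big).\tag{10}$$

Let $\hat b_s^k$ be the probability of at least $k$ successes among independent coins with probabilities $q_I$, one for each block from $s$ onward. Define the error allowance

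$$\mathcal E_s^k(\rho)=\sqrt{\rho^2+7\sigma R_s}+14\eta R_s+\eta^3+\hat b_s^k.\tag{11}$$

The controller keeps a pair $(y,k)$ as its guide.

> **Algorithm 1: Guided control**
>
> Start with a guide $(y,K)$. For each block $I=\{s,\dots,s'-1\}$:
>
> 1. If $k=0$, apply arbitrary controls from now on.
> 2. For each $t\in I$, apply $u_t\in\arg\max_u\min_d\Lambda_t(u,d)$.
> 3. Measure $z_{s'}$. Replace $(y,k)$ by a child $(y',k')$ that maximizes $\hat w_{s'}^{k'}(y')-\mathcal E_{s'}^{k'}(\|z_{s'}-y'\|)$.

**Lemma 4 (Coupling).** *Let $s<T$ be a block boundary and $k\ge1$. For every $z_s$, $y$ and $\mathbf a$, there is a random child $(Y,k')$ of $(y,k)$ such that*

$$\big|\Lambda(\mathbf a)-\mathbb E\hat w_{s'}^{k'}(Y)\big|+\mathbb E\,\mathcal E_{s'}^{k'}(\|z_{s'}-Y\|)\le\mathcal E_s^k(\|z_s-y\|).$$

*Proof.* Put $\rho=\|z_s-y\|$. In both cases below, $k'=k-1$ with probability $q_I$, so $\mathbb E\hat b_{s'}^{k'}=\hat b_s^k$.

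For a heavy block, take a random step. The first term vanishes, and (5) with Jensen's inequality bounds the second.

For a light block, Lemma 2 gives $\bar m(\mathbf a)/6\in Q/3$. Let $\mu$ be the distribution that Lemma 3 assigns to this point. With probability $q_I$, draw $m\sim\mu$ and take $(Y,k')=(y_{s'}+\sigma m,k-1)$. Otherwise take $(y_{s'},k)$.

The first term is at most $q_I\eta^3=6\eta\Delta_I$. The mean $\mathbb EY=y_{s'}+6\Delta_I\mathbb E_\mu m$ is within $6\eta\Delta_I$ of $y_{s'}+\Delta_I\bar m(\mathbf a)$. By Lemma 1,

$$\|z_{s'}-\mathbb EY\|\le\sqrt{\rho^2+\sigma\Delta_I}+8\eta\Delta_I.$$

Also $\mathbb E\|Y-\mathbb EY\|^2\le q_I\sigma^2=6\sigma\Delta_I$. Since $R_s=R_{s'}+\Delta_I$, Jensen's inequality and the triangle inequality in $\mathbb R^2$ give

$$\begin{aligned}\mathbb E\sqrt{\|z_{s'}-Y\|^2+7\sigma R_{s'}}&\le\sqrt{\|z_{s'}-\mathbb EY\|^2+6\sigma\Delta_I+7\sigma R_{s'}}\\&\le\sqrt{\rho^2+7\sigma R_s}+8\eta\Delta_I.\end{aligned}$$

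The two losses $6\eta\Delta_I$ and $8\eta\Delta_I$ add up to $14\eta(R_s-R_{s'})$, as (11) allows. ∎

**Theorem 2 (Accuracy and cost).** *In every normalized game, for all $z,y\in\mathbb R^n$,*

$$|v_0(z)-\hat w_0^K(y)|\le\|z-y\|+18\eta.$$

*Started at $z$ with guide $(y,K)$, Algorithm 1 achieves $P_0\ge\hat w_0^K(y)-\|z-y\|-18\eta$ under every disturbance sequence. Computing $\hat w_0^K(y)$ and the controller takes $T^2N^{O(\eta^{-2}\log(1/\eta))}$ evaluations and $nT^2N^{O(\eta^{-2}\log(1/\eta))}$ operations.*

*Proof.* Write $\mathcal E=\mathcal E_s^k(\|z_s-y\|)$. We prove by backward induction over blocks that

$$|v_s(z_s)-\hat w_s^k(y)|\le\mathcal E,\qquad P_s\ge\hat w_s^k(y)-\mathcal E,\tag{12}$$

where $P_s$ is the payoff under Algorithm 1 with guide $(y,k)$. This is trivial for $s=T$, and it follows from (7) for $k=0$.

Let $s<T$ and $k\ge1$. Define $\Gamma_{\mathbf a}$ as in (10), but along the true states $z_t$ under $\mathbf a$. For every $t\in I$, we have $\|z_t-y_t\|\le\|z_s-y\|+\eta^3\le\mathcal E$. (In a heavy block, only $t=s$ occurs.) By (P2),

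$$|v-v'|\le\mathcal E\ \Longrightarrow\ |\Gamma_{\mathbf a}(v)-\Gamma(v')|\le\mathcal E.\tag{13}$$

Lemma 4 and the induction hypothesis give $|v_{s'}(z_{s'})-\Lambda(\mathbf a)|\le\mathcal E$. Hence

$$|\Gamma_{\mathbf a}(v_{s'}(z_{s'}))-\Gamma(\Lambda(\mathbf a))|\le\mathcal E\quad\text{for every }\mathbf a.$$

Apply $\max_{u_s}\min_{d_s}\cdots\max_{u_{s'-1}}\min_{d_{s'-1}}$ to both terms. Each $G_t$ is nondecreasing in its second argument, and $z_t$ depends only on earlier inputs. So the first term becomes $v_s(z_s)$ by (3), and the second becomes $\Gamma(\Lambda^*)$. This proves the first part of (12).

Step 2 of Algorithm 1 ensures $\Lambda(\mathbf a)\ge\Lambda^*$. The maximum in step 3 is at least the average over the random child of Lemma 4, hence at least $\Lambda^*-\mathcal E$. By induction, $P_{s'}\ge\Lambda^*-\mathcal E$. Monotonicity and (13) now give

$$P_s=\Gamma_{\mathbf a}(P_{s'})\ge\Gamma_{\mathbf a}(\Lambda^*-\mathcal E)\ge\Gamma(\Lambda^*)-\mathcal E,$$

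which completes the induction. Since $\sum_Iq_I\le6/\sigma$, (8) gives $\hat b_0^K\le\eta$. Thus

$$\mathcal E_0^K(\rho)\le\rho+(\sqrt7+14+\eta^2+1)\eta\le\rho+18\eta.$$

For the cost, each call has one child with the same budget and at most $\max\{N,2S\}$ children with a smaller budget. As $\log S=O(\log N\log(1/\eta))$, the number of calls is at most

$$(1+3\eta^{-3})\big(1+3\eta^{-3}\max\{N,2S\}\big)^K=N^{O(\eta^{-2}\log(1/\eta))}.$$

Each call uses $O(NT^2)$ evaluations. By (12), every value $g(m)$ passed to Lemma 3 is within $\mathcal E_{s'}^{k-1}(\sigma)=O(1)$ of $v_{s'}(y_{s'})$. Lemmas 2 and 3 therefore bound the remaining work per call by $nT^2\operatorname{poly}(N,S,1/\eta)$. ∎

### B. Guarantees for the RA set

**Theorem 3 (Sound and $\varepsilon$-complete certification).** *Suppose Assumption 1 holds, $\gamma L_f\le1$ and $0<\varepsilon\le\min\{\kappa,M\}$. Given $x_0\in\mathbb R^n$, a deterministic algorithm computes a number $\check V$ with*

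$$V_\gamma(x_0)-\varepsilon\le\check V\le V_\gamma(x_0).$$

*It uses at most*

$$n\,H^2\log^2(4M/\varepsilon)\cdot N^{O\left((\kappa/\varepsilon)^2\log(2\kappa/\varepsilon)\right)}$$

*evaluations and operations, where the implied constant is absolute.*

*If $\check V>0$, then the ball $\{x:\|x-x_0\|<\check V/L\}$ lies in $\mathcal R$. Algorithm 1 steers every state of this ball safely to the target within $T$ stages, under all disturbances, and measures the state only $O((\kappa/\varepsilon)^3)$ times.*

*Proof.* Take $\eta=\varepsilon/(72\kappa)$ and $\check V=\kappa\hat w_0^K(\alpha_0x_0)-\varepsilon/2$. Since $18\eta\kappa=\varepsilon/4$, Theorem 2 and (4) give the bracket and the cost. For any initial state $x$, they also give

$$V_\gamma(x)\ge\check V-L\|x-x_0\|,\qquad\kappa P_0\ge\check V-L\|x-x_0\|.$$

Both right sides are positive on the stated ball. The controller measures the state once per block. ∎

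By (7), a single nominal trajectory determines the truncated value to within $\kappa$. Theorem 3 reduces this error by any fixed factor in polynomial time.

**Running example (continued).** Fix $L,M,\lambda,N$ and $\varepsilon$. Certifying a state of the flexible structure then takes $O(h^{-2})$ simulator calls and $O(nh^{-2})$ further operations, whatever the frequencies of its modes.

**Remark 1 (Continuous inputs).** Let $\mathcal U\subset\mathbb R^{m_u}$ and $\mathcal D\subset\mathbb R^{m_d}$ be compact. Suppose $f$ is $L_a$-Lipschitz in $a$, and take $\delta=L_a\operatorname{diam}\mathcal A$. Replace the two input sets by given nets of radius $\theta\operatorname{diam}\mathcal A$, with $N\le(3/\theta)^{m_u+m_d}$.

The operator $B_\gamma$ preserves $L$-Lipschitz functions, and on such functions the replacement changes it by at most $L\theta\delta$. The value therefore changes by at most $\theta\kappa$. Rounding an actual disturbance to the net changes a normalized step by at most $\theta\delta_t$. Since (11) is $1$-Lipschitz in $\rho$, the controller bound in (12) holds against all $d\in\mathcal D$ once $\theta R_s$ is added to (11).

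Taking $\theta$ to be a small multiple of $\varepsilon/\kappa$ and adjusting constants extends Theorem 3, with $\log N=O((m_u+m_d)\log(2\kappa/\varepsilon))$. The exponential dependence is thus on the input dimension rather than the state dimension.

## VII. Lower Bounds and the Choice of the Discount Factor

The experiments in [1] suggest that choosing $\gamma$ in the Lipschitz range makes the value easier to learn. We prove a counterpart for worst-case evaluation cost.

For $\chi\ge0$, let $\mathcal G_\chi$ be the class of games satisfying Assumption 1 with $L=M=\kappa=1$ and $L_f\le\gamma^{-\chi}$. The dimension and the discount factor are arbitrary. The condition $\gamma L_f\le1$ corresponds to $\chi\le1$. Put $\bar\chi=\max\{1,\chi\}$.

**Theorem 4 (Optimal exponent).** *Fix $\chi\ge0$. The following hold for all $N\ge2$ and sufficiently small $\varepsilon$, with constants depending only on $\chi$.*

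*(a) On $\mathcal G_\chi$, the value at a given state can be computed deterministically to within $\varepsilon$ at cost $nT^2N^{O(\varepsilon^{-2\bar\chi}\log(1/\varepsilon))}$.*

*(b) Any algorithm that distinguishes $0\notin\mathcal R$ from $V_\gamma(0)>2\varepsilon$ on $\mathcal G_\chi$ with probability at least $2/3$ needs $N^{\Omega(\varepsilon^{-2\bar\chi})}$ evaluations in the worst case. This holds already for linear dynamics without disturbance, with $n$ and $H$ polynomial in $N$ and $1/\varepsilon$.*

*(c) Suppose Assumption 1 is imposed in the $\ell_1$ norm instead, with $L=M=\kappa=L_f=1$. For every integer $H\ge2$, distinguishing $0\notin\mathcal R$ from $V_\gamma(0)\ge1/32$ with probability at least $2/3$ needs $N^{H/6}/3$ evaluations in dimension $n=NH$.*

*Proof.* (a) For $\chi\le1$, this is Theorem 3. For $\chi>1$, put $\lambda=\gamma^{1-\chi}>1$ and $\kappa'=\lambda^{T-1}$. In the normalization of Section III, replace $\kappa$ by $\kappa'$ and take $\alpha_t=\gamma^t\lambda^{T-t}/\kappa'$. Then

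$$\frac{L_f\alpha_{t+1}}{\alpha_t}\le1,\qquad\alpha_{t+1}\delta\le(1-\gamma)\gamma^t,\qquad\frac{\gamma^t}{\kappa'\alpha_t}\le1.$$

So (P1), (P2) and (4) hold. Minimality of $T$ gives $\gamma^{T-1}>\varepsilon/4$, and hence $\kappa'\le(4/\varepsilon)^{\chi-1}$. Apply Theorem 2 with $\eta=\varepsilon/(72\kappa')=\Omega(\varepsilon^\chi)$.

(b) Let $H=\lfloor(100\varepsilon)^{-2\bar\chi}\rfloor\ge2$ and $\gamma=1-1/H$, so that $\gamma^H\ge1/4$. Let $\mathcal U$ consist of the standard basis vectors of $\mathbb R^N$, divided by $2$. On $(\mathbb R^N)^D$, consider the shift register

$$f(x,u)=(u/H,\ L_fx^1,\dots,L_fx^{D-1}).$$

We may take $\delta=1/H$, which gives $\kappa=1$. If $\chi\le1$, take $L_f=1$ and $D=H$. If $\chi>1$, take $L_f=\gamma^{-\chi}$, and let $D$ be the least integer with $L_f^{D-H}\ge\sqrt H$. In both cases $D=O(H\log H)$.

The Gilbert–Varshamov bound gives at least $N^{(1-h_N(1/4))H}\ge N^{H/6}$ words in $\mathcal U^H$ at pairwise Hamming distance at least $H/4$. Here $h_N$ is the $N$-ary entropy function, and $h_N(1/4)<0.82$ for all $N\ge2$.

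Starting from $0$, apply one of these words and then a fixed input for $D-H$ stages. Any two resulting endpoints are at distance at least $L_f^{D-H}/\sqrt{8H}$. The open balls around them of radius

$$\varrho=\tfrac16\min\{1,L_f^{D-H}/\sqrt H\}$$

are therefore disjoint.

Let $c\equiv1$. If $r\equiv0$, then $V_\gamma(0)=0$ and $0\notin\mathcal R$. If instead $r(x)=\max\{0,\varrho-\|x-x^*\|\}$ for one of the endpoints $x^*$, then $V_\gamma(0)\ge\gamma^D\varrho$. For $\chi\le1$, this is at least $1/(24\sqrt H)$. For $\chi>1$, minimality of $D$ gives $\gamma^{D-H-1}>H^{-1/(2\chi)}$, so it is at least $H^{-1/(2\chi)}/48$. In both cases $V_\gamma(0)>2\varepsilon$.

An algorithm that makes $q$ evaluations with $r\equiv0$ probes at most $q$ of the balls. For a uniformly random endpoint $x^*$, its run is therefore unchanged with probability at least $1-qN^{-H/6}$. Success with probability $2/3$ in both cases requires $q\ge N^{H/6}/3$.

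(c) Use the same construction with $L_f=1$ and $D=H$. The endpoints are at $\ell_1$ distance at least $1/4$. We may thus define $r$ with the $\ell_1$ norm and $\varrho=1/8$, which gives $V_\gamma(0)\ge1/32$. The counting argument is unchanged. ∎

Within these classes, $\gamma L_f\le1$ is exactly the range in which the exponent is quadratic in $1/\varepsilon$, up to a logarithm. Part (c) shows that Lipschitz continuity alone is not enough: the upper bounds rely on errors adding in squares, as in (5).

## VIII. Conclusion and Future Work

For Euclidean Lipschitz games with $\gamma L_f\le1$, we gave a deterministic RA certificate that is sound and complete up to a margin. Its cost is polynomial in the state dimension, the horizon and the number of inputs whenever the margin is a fixed fraction of the input authority. The dependence on that fraction is optimal for black-box methods, up to a logarithm in the exponent.

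These are complexity results. The constants are large, and we do not claim that the algorithm is practical as stated. A natural next step is to use a learned policy to prune the recursion (10) while keeping its soundness. It also remains open whether the logarithm in the exponent can be removed, and whether the cost can be made linear in the horizon.
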